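# Bayesian free-knot regression across a gap in the data under monotonicity or convexity: spline bridges and limit shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shape constraints are often recommended for reconstructing a regression function on an interval that contains no observation. This paper determines what the posterior distribution does on such a gap. We consider free-knot splines of any order (at least two under monotonicity, three under convexity), with uniform knots and half-normal increments of the control polygon or of its slopes. The errors are Gaussian. The true function is smooth, satisfies the constraint strictly and is not a polynomial next to the gap, and its Taylor polynomials at the two ends avoid a Lebesgue null set. Under a Poisson prior on the number of knots, the posterior converges to an explicit spline bridge whose support is the whole set of curves compatible with the constraint and with the function outside the gap. If the Poisson mean receives a gamma hyperprior, the posterior instead concentrates, at a polynomial rate, on a single curve that does not depend on the truth inside the gap. This curve is the chord under monotonicity, and a logarithmic or parabolic arc under convexity. Within a class of priors on the number of knots containing both examples, we characterize those that keep positive posterior mass near every compatible curve.

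Keywords: Bayesian regression, Shape constraints, Free-knot B-spline, Partial identification, Limit shape.

## 1. Introduction

Regression splines with an unknown number of knots have been a standard Bayesian tool since [6] and [7], which rely on the reversible jump algorithm of [10]. Monotone and convex versions were proposed in [11] and [13], among others. Khadraoui [12] constructs constrained priors with known normalizing constants by putting independent half-normal distributions on differences of the B-spline coefficients. One of the two main advantages claimed there is the control of the curve in regions without data, and the first application reconstructs acidification curves across gaps that can cover more than half of the time axis. The consistency theorems of [12], however, assume a design with full support, so they give no information on this use of the method.

Other asymptotic results also concern the region covered by the design. They include global rates for random knots [2], supremum-norm rates for deterministic knots [21], local rates for piecewise constant priors with repulsive knots [18], and rates for projected monotone posteriors [3]. In a gap the function is only partially identified. For parametric models the situation is well understood: the conditional prior given the identified parameter is never updated, and under regularity conditions the posterior converges to that conditional prior at the true value [15, 14]. This argument does not settle the present problem. The identified parameter is an entire curve which is not a spline, so the conditional prior is undefined at the truth. Moreover, the conditional prior depends on the number of knots outside the gap, which diverges, and on the derivatives at the edges of the gap, which global rates do not control.

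The present paper obtains what are, to our knowledge, the first limit theorems for a free-knot posterior inside a gap. Let $p$ be the prior on the number of knots and put

$$\lambda_\nu=\frac{(\nu+1)\,p(\nu+1)}{p(\nu)},\qquad \lambda=\lim_{\nu\to\infty}\lambda_\nu .$$

Assumptions (A1)–(A4) below require a regular design outside the gap, a smooth, strictly constrained and generic true function, and mild bounds on $\lambda_\nu$. Under them there are three regimes.

- If $0<\lambda<\infty$, as for the Poisson prior of [12], the posterior converges to a spline bridge that charges every neighborhood of every compatible curve.
- If $\lambda=\infty$, as for geometric and negative binomial priors, it concentrates on one explicit curve. Credible intervals then shrink to a point in a region where nothing has been observed.
- If $\lambda=0$, it concentrates on splines with a bounded number of knots in the gap.

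The second regime has a practical consequence. The simulations of [12] show that the fit is sensitive to the Poisson mean. The usual remedy is a gamma hyperprior, and this moves the procedure from the first regime to the second.

The exponential tilting used to find the limit curve goes back to Sinai's treatment of convex polygonal lines [20]. Related limit shapes appear in [1], and related variational problems in [8]. To reach the edges of the gap, we apply the prior mass argument of [9] conditionally, on a sequence of shrinking neighborhoods.

Section 2 collects facts on B-splines. Section 3 describes the model and the prior. Spline bridges are introduced in Section 4, and the main results are stated in Section 5. The proofs are in Section 6, and Section 7 discusses the scope of the results.

## 2. Notations and preliminaries

Let $r=1$ for monotonicity and $r=2$ for convexity. Fix the order $k>r$ of the splines, put $d=k-r$, and let $\mathcal P$ be the space of polynomials of degree less than $k$. Given knots $0<t_1<\dots<t_\nu<1$, set $t_j=0$ for $j\le0$ and $t_j=1$ for $j>\nu$. Let $M_j$ be the B-spline of order $d$ with knots $t_j,\dots,t_{j+d}$, normalized to have integral one. Every spline of order $k$ can be written uniquely as

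$$f(x)=\sum_{i<r}\alpha_ix^i+\sum_{j=1-d}^{\nu}z_j\int_0^x(x-y)^{r-1}M_j(y)\,dy, \tag{2.1}$$

so that $f^{(r)}=\sum_jz_jM_j$. For $r=1$ this is the representation of [16], and the $z_j$ are the increments of the control polygon. For $r=2$ they are the increments of its slopes.

We use three classical facts [5, 17]. First, $M_j$ is the density of an average of its knots with uniform Dirichlet weights. Its mean is $\bar t_j=(t_j+\dots+t_{j+d})/(d+1)$, and the functions $(t_{j+d}-t_j)M_j/d$ sum to one. Second,

$$z_j=\frac{t_{j+d}-t_j}{d}\;\mathrm{pol}(t_{j+1},\dots,t_{j+d-1}), \tag{2.2}$$

where $\mathrm{pol}$ is the polar form of any polynomial piece of $f^{(r)}$ inside the support of $M_j$. This is the symmetric multi-affine function that agrees with the piece on the diagonal. In particular, $z_j>0$ when the piece has bounded coefficients, its value at $t_j$ is bounded below by a positive constant, and $t_{j+d}-t_j$ is small enough. Third, write

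$$f(x)=P(x)+\frac{d!}{(k-1)!}\sum_{j\ge1}c_j(x-t_j)_+^{k-1},\qquad P\in\mathcal P. \tag{2.3}$$

For fixed $P$ and fixed knots, the map $(c_j)_{j\geq 1}\mapsto(z_j)_{j\ge1}$ is affine and triangular, with

$$\partial z_j/\partial c_j=\prod_{i=1}^d(t_{j+i}-t_j). \tag{2.4}$$

Let $\Phi$ be a smooth map whose differential is onto at each of its zeros. We write $\delta(\Phi(\xi))\,d\xi$ for the surface measure on $\{\Phi=0\}$ divided by $\det(D\Phi\,D\Phi')^{1/2}$. It obeys the usual change of variables rule, and multiplying $\Phi$ by an invertible matrix $A(\xi)$ divides it by $|\det A(\xi)|$. By the coarea formula, the measures $\delta(\Phi(\xi)-y)\,d\xi$ disintegrate Lebesgue measure with respect to $dy$ over any open set of regular values.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the truth, the gap, the prior and the design constants, but not on $n$ or on the number of knots.

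## 3. The model and the prior distribution

Fix a gap $(a,b)$ with $0<a<b<1$. We observe $Y=(y_1,\dots,y_n)$, where

$$y_i=f_0(x_i)+\sigma_0\varepsilon_i,\qquad x_i\in[0,a]\cup[b,1],$$

the $\varepsilon_i$ are independent $N(0,1)$, and $\sigma_0>0$ is unknown. The law of $Y$ is denoted by $\mathbb P_0$.

The prior $\Pi$ on $(f,\sigma)$ is defined through (2.1). The variance $\sigma^2$ has an inverse gamma distribution. Independently, $\nu\sim p$ and the knots are $\nu$ ordered uniform variables. Given these, the $\alpha_i$ are $N(0,\tau^2\sigma^2)$ and the $z_j$ are $N^+(0,\tau^2\sigma^2)$, all independent. We write $g_\sigma$ for the half-normal density, extended by zero to the negative axis.

For $r=1$ and Poisson $p$, this is the monotone prior of [12, Section 3.1], with the finite list of candidate knots replaced by the whole interval. For $r=2$ it differs from the prior of [12, Section 3.3], in which the slope increments are rescaled by knot spacings.

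We make the following assumptions.

**(A1)** For large $n$, every subinterval of $[0,a]$ or $[b,1]$ of length $l\ge n^{-1/2}$ contains between $cnl$ and $Cnl$ design points.

**(A2)** $f_0\in C^k[0,1]$ and $f_0^{(r)}>0$. On no interval $(a-\eta,a)$ or $(b,b+\eta)$ does $f_0$ coincide with an element of $\mathcal P$.

**(A3)** $p(\nu)>0$ for all $\nu\geq0$, and $\lambda_\nu\to\lambda\in[0,\infty]$. For some $c_p<1$ and all large $\nu$, we have $\nu^{-C}\le\lambda_\nu\le c_p\nu$.

Assumption (A1) holds almost surely for an i.i.d. design whose density is bounded away from zero and infinity on $[0,a]\cup[b,1]$. Assumption (A3) covers the following priors.

| Prior on $\nu$ | $\lambda_\nu$ | $\lambda$ |
|---|---|---|
| Poisson with mean $\theta$ | $\theta$ | $\theta$ |
| Poisson with a gamma mean (shape $\theta_1$, rate $\theta_2$) | $(\nu+\theta_1)/(1+\theta_2)$ | $\infty$ |
| $p(\nu)\propto\theta^\nu/(\nu!)^\gamma$, $0<\gamma<1$ | $\theta(\nu+1)^{1-\gamma}$ | $\infty$ |
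| $p(\nu)\propto\theta^\nu/(\nu!)^\gamma$, $\gamma>1$ | $\theta(\nu+1)^{1-\gamma}$ | $0$ |

The *identified set* $\mathcal I$ consists of the $h\in C[a,b]$ such that the function equal to $h$ on $[a,b]$ and to $f_0$ elsewhere is continuous and nondecreasing ($r=1$) or convex ($r=2$). No amount of data distinguishes between its elements. From now on $\|\cdot\|$ is the supremum norm on $[a,b]$.

## 4. Spline bridges

### 4.1. The conditional distribution in an interval

A *state* $\omega$ consists of:

- two points $u\le a$ and $v\ge b$;
- $d$ knots $t_{1-d}\le\dots\le t_0\le u$, and $d$ knots not smaller than $v$;
- two polynomials $P,Q\in\mathcal P$ and a value of $\sigma$.

A spline with at least $d$ interior knots on each side of $(u,v)$ determines a state. One takes the nearest knots, the piece $P$ just left of $u$ and the piece $Q$ just right of $v$. Let $T_a,T_b\in\mathcal P$ be the Taylor polynomials of $f_0$ at $a$ and $b$. The *limit state* $\omega_0$ has $u$ and all left knots equal to $a$, $v$ and all right knots equal to $b$, and $(P,Q,\sigma)=(T_a,T_b,\sigma_0)$.

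Given a state, consider $N$ knots $u<t_1<\dots<t_N<v$, and label the right knots $t_{N+1},\dots,t_{N+d}$. For $c\in\mathbb R^N$, define $f$ on $[u,v]$ by (2.3) and $z_{1-d},\dots,z_N$ by (2.2). Let $\varphi$ be the linear form on $\mathcal P$ such that

$$Q(x)-P(x)=\frac{d!}{(k-1)!}\,\varphi\big(y\mapsto(x-y)^{k-1}\big).$$

The last piece of $f$ equals $Q$ if and only if

$$\Phi_N(t,c):=\Big(\sum_{j=1}^Nc_jt_j^i-\varphi(y^i)\Big)_{0\le i<k}=0 .$$

We define the *bridge measure with $N$ knots* by

$$B_N^\omega=W\,\delta(\Phi_N)\,dt\,dc,\qquad W=\prod_{\substack{i\le N,\ j\ge1\\0<j-i\le d}}(t_j-t_i)\prod_{j=1-d}^Ng_\sigma(z_j), \tag{4.1}$$

and denote its total mass by $Z_N(\omega)$. We also regard it as a measure on $C[a,b]$.

For $N\ge k$ the map $\Phi_N$ is always a submersion. For fewer knots a nondegeneracy condition is needed. For $0\le N\le k$ put $\pi_t(y)=\prod_{j=1}^N(y-t_j)$ and

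$$F_N(t)=\big(\varphi(y^i\pi_t)\big)_{0\le i<k-N}.$$

For distinct knots, $F_N(t)=0$ says that a spline with these knots joins $P$ to $Q$. That spline is then unique. For $N=k$ there is no equation.

**Definition 1.** *The pair $(T_a,T_b)$ is regular if, in the state $\omega_0$ and for each $N\le k$:*

*(i) the differential of $F_N$ is onto at every zero in $[a,b]^N$;*

*(ii) for $\delta(F_N)\,dt$-almost every such zero, the points $a,t_1,\dots,t_N,b$ are distinct and no coefficient $z_j$ of the joining spline vanishes.*

**(A4)** The pair $(T_a,T_b)$ is regular.

For $k=2$, (A4) means that neither $f_0'(a)$ nor $f_0'(b)$ equals the slope of the chord. For every order it fails only on a null set.

**Lemma 1.** *The pairs that are not regular form a Lebesgue null subset of $\mathcal P^2$. Under (A2)–(A4), $\omega_0$ has a neighborhood $\mathcal O$ on which all the $B_N^\omega$ are defined, and the following hold.*

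*(a) Fix $u,v$, and condition the prior on $\sigma$ and on the restriction of $f$ to $[0,u]\cup[v,1]$. Suppose that this restriction has $\nu'$ knots and determines a state $\omega\in\mathcal O$. Then the conditional law of $f$ on $[u,v]$ is*

$$\mathcal K=\frac{\sum_N\Lambda_NB_N^\omega}{\sum_N\Lambda_NZ_N(\omega)},\qquad \Lambda_N=\lambda_{\nu'}\lambda_{\nu'+1}\cdots\lambda_{\nu'+N-1}. \tag{4.2}$$

*(b) For each $N$, as $\omega\to\omega_0$, $B_N^\omega$ converges weakly on $C[a,b]$ to the finite measure $B_N^{\omega_0}$. The $B_N^\omega$-mass of the configurations with one of $t_1,\dots,t_N$ outside $(a,b)$ tends to zero.*

### 4.2. Bridges with many knots

Put $e(y)=(y^i)_{0\le i<r}$. By integration by parts, the vector $\mu_\omega=\int_u^ve(y)f^{(r)}(y)\,dy$ depends only on $u,v$ and on the derivatives of order less than $r$ of $P$ at $u$ and of $Q$ at $v$. For $\omega$ near $\omega_0$ there is a unique polynomial $q_\omega$ of degree less than $r$, positive on $[u,v]$, such that

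$$\int_u^ve(y)\,q_\omega(y)^{-2}\,dy=\mu_\omega. \tag{4.3}$$

This is clear for $r=1$. For $r=2$, as $q(v)/q(u)$ runs over $(0,\infty)$, the barycenter of $q^{-2}$ moves strictly monotonically from $v$ to $u$, and rescaling $q$ adjusts the mass. The derivative of the left side of (4.3) with respect to the coefficients of $q$ is the invertible matrix $-2\int ee'q^{-3}$. Hence $q_\omega$ is a smooth function of $(u,v,\mu_\omega)$.

Let $f_\omega$ be the function with $f_\omega^{(r)}=q_\omega^{-2}$ whose derivatives of order less than $r$ at $u$ are those of $P$. Put

$$H(\omega)=\int_u^v\frac{dy}{q_\omega(y)},\qquad R_N(\omega)=\frac{\{g_\sigma(0)H(\omega)^2\}^N}{(N!)^2}.$$

**Lemma 2.** *Assume (A2). After shrinking $\mathcal O$, there is $N_1$ such that, for all $\omega\in\mathcal O$ and $N\ge N_1$:*

*(a) $N^{-C}R_N(\omega)\le Z_N(\omega)\le N^CR_N(\omega)$;*

*(b) $B_N^\omega(\|f-f_\omega\|>\epsilon)\le N^Ce^{-cN\epsilon^2}Z_N(\omega)$ for $0<\epsilon\le1$;*

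*(c) for every $J\ge1$ and every set $A\subset(u,v)$ of measure $l$,*
$$B_N^\omega(\text{at least }J\text{ knots in }A)\le N^C(CNl/J)^{J/2}Z_N(\omega).$$

## 5. Asymptotic behaviour of the posterior in the gap

### 5.1. Poisson-type priors

For $0<\lambda<\infty$, Lemmas 1 and 2 show that

$$\mathcal B_\lambda=\frac{\sum_N\lambda^NB_N^{\omega_0}}{\sum_N\lambda^NZ_N(\omega_0)}$$

is a probability measure on $C[a,b]$. It describes a constrained spline with finitely many random knots, whose first and last pieces are $T_a$ and $T_b$.

**Theorem 1.** *Assume (A1)–(A4) and $0<\lambda<\infty$. For every bounded continuous $\Psi:C[a,b]\to\mathbb R$,*

$$\int\Psi(f)\,d\Pi(f\mid Y)\longrightarrow\int\Psi\,d\mathcal B_\lambda\qquad\text{in }\mathbb P_0\text{-probability}.$$

*The support of $\mathcal B_\lambda$ is the identified set $\mathcal I$.*

### 5.2. Priors with heavier tails

Let $f^*=f_{\omega_0}$ and $q=q_{\omega_0}$. Under monotonicity, $f^*$ is the chord joining $(a,f_0(a))$ to $(b,f_0(b))$. Under convexity, it is the unique curve with second derivative of the form $(A_0+A_1x)^{-2}$ that matches the values and slopes of $f_0$ at $a$ and $b$. It is thus a logarithmic arc, or a parabola if $A_1=0$. The inequality $2\sqrt s\le qs+1/q$ and (4.3) show that $f^*$ maximizes $\int_a^b\sqrt{h^{(r)}}$ over the smooth elements $h$ of $\mathcal I$.

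**Theorem 2.** *Assume (A1)–(A4) and $\lambda=\infty$. For every $\epsilon>0$,*

$$\Pi(\|f-f^*\|>\epsilon\mid Y)\longrightarrow0\qquad\text{in }\mathbb P_0\text{-probability}.$$

*If moreover $\liminf\lambda_\nu/\nu>0$, as for a Poisson prior with a gamma hyperprior, then $\epsilon$ may be replaced by $n^{-1/(8k+4)}\log n$.*

The mechanism is visible in (4.2). The data force $\nu'$ to be large, and the prior transmits this to the gap through $\Lambda_N$. The shape constraint then makes the many increments in the gap share a fixed total, so that they obey a law of large numbers.

### 5.3. Priors with lighter tails, and a characterization

Let $N_*$ be the least $N$ such that $Z_N(\omega_0)>0$.

**Theorem 3.** *Assume (A1)–(A4) and $\lambda=0$. The posterior probability that $(a,b)$ contains more than $N_*$ knots tends to zero in $\mathbb P_0$-probability.*

**Corollary 1.** *Assume (A1)–(A4). The following are equivalent.*

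*(i) $0<\lambda<\infty$.*

*(ii) For every $h\in\mathcal I$ and $\epsilon>0$, there is $\eta>0$ such that $\mathbb P_0\{\Pi(\|f-h\|<\epsilon\mid Y)>\eta\}\to1$.*

*If $\lambda=\infty$, $x\in(a,b)$ and $f_0(x)\ne f^*(x)$, then the equal-tailed credible interval for $f(x)$ of any fixed level in $(0,1)$ has coverage tending to zero.*

## 6. Auxiliary results and proofs

### 6.1. Proof of Lemma 1

We first derive two expressions for (4.1).

*At most $k$ knots.* The basis $1,\dots,y^{N-1},\pi_t,\dots,y^{k-N-1}\pi_t$ of $\mathcal P$ is unitriangular with respect to the monomials. In this basis, the first $N$ equations of $\Phi_N=0$ determine $c$, with Vandermonde determinant $V(t)=\prod_{1\le i<j\le N}(t_j-t_i)$. The remaining equations read $F_N(t)=0$. Thus $\Phi_N$ is a submersion at a zero exactly when $F_N$ is, and

$$B_N^\omega=\frac{W}{V(t)}\,\delta(F_N(t))\,dt. \tag{6.1}$$

If $N<k$, then $N-1\le d$ because $r\le2$. Every factor of $V$ then occurs in $W$, so $W/V$ is bounded.

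*At least $k$ knots.* Change variables from $c$ to $(z_1,\dots,z_N)$ by (2.4). This absorbs the factors $t_j-t_i$ of $W$ with $i\ge1$. Up to a linear map with constant determinant, the constraint consists of two conditions: the last piece of $f^{(r)}$ is $Q^{(r)}$, and $\int_u^vef^{(r)}=\mu_\omega$. The first condition determines $z_{N-d+1},\dots,z_N$, just as $P$ determines $z_{1-d},\dots,z_0$. Call these $2d$ coefficients *outer*, and let $s_\partial$ be their contribution to $f^{(r)}$. With $e_j=e(\bar t_j)$ and $\mu(t)=\mu_\omega-\int_u^ves_\partial$, we obtain

$$B_N^\omega=\mathcal J(t)\prod_{j=1-d}^Ng_\sigma(z_j)\;\delta\Big(\sum_{j=1}^{N-d}z_je_j-\mu(t)\Big)\,dz_1\cdots dz_{N-d}\,dt. \tag{6.2}$$

Up to a constant depending only on $k$ and $r$, $\mathcal J$ is the product of the factors $t_j-t_i$ with $i\le0$ and of the absolute determinant of $Q^{(r)}\mapsto(z_{N-d+1},\dots,z_N)$. By (2.2) it is continuous and bounded. The inverse of the latter map has entries $O((t_{N+1}-t_N)^{-d})$, by Markov's inequality for polynomials. Therefore

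$$c\{(t_1-u)(v-t_N)\}^{d^2}\le\mathcal J(t)\le C. \tag{6.3}$$

By (2.2) again, $|s_\partial|\le C$, and on $(u,v)$ the function $s_\partial$ vanishes outside $(u,t_d]\cup[t_{N-d+1},v)$.

We resolve the remaining constraint in (6.2) by eliminating $z_1$, and also $z_{N-d}$ if $r=2$. This leaves Lebesgue measure in $N-k$ free coefficients, divided by

$$D(t)=(\bar t_{N-d}-\bar t_1)^{r-1}\ge c\,(t_N-t_1)^{r-1},$$

with $D=1$ when $r=1$.

*Regularity is generic.* For $N\le k$, the set $\{(\varphi,t):F_N(t)=0\}$ is a manifold parametrized by $t$ and $(\varphi(y^i))_{i<N}$. Condition (i) of Definition 1 holds at every regular value of its projection on $\varphi$, hence almost everywhere by Sard's theorem. The exceptional configurations in (ii) are null in the variables $(P,t,(\varphi(y^i))_{i<N})$, because for distinct knots each $z_j$ is a nonzero linear form in $(P,c)$. The coarea formula gives (ii) for almost every $(P,\varphi)$. By compactness, (i) persists for nearby $\varphi$ on a neighborhood of $[a,b]^N$, which provides $\mathcal O$.

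*Part (a).* The ordered knots have prior density $p(\nu)\nu!$. Parametrize the whole spline by (2.3). The Jacobian is the product of the terms (2.4) and of a factor depending only on the first $d$ knots of $[0,1]$. The factors of the prior density that are not determined by the conditioning are therefore

$$p(\nu'+N)(\nu'+N)!\,W=p(\nu')\nu'!\,\Lambda_NW .$$

The conditioning variables are $\sigma$, the first piece, the pairs $(t_j,c_j)$ outside $(u,v)$, and $Q$. Disintegrating with respect to $Q$ gives (4.2).

*Part (b).* Let $N<k$. By the implicit function theorem, the measures $\delta(F_N)\,dt$ converge vaguely on a neighborhood of $[a,b]^N$ as $\omega\to\omega_0$. The integrand in (6.1), including the indicator of $u<t_1<\dots<t_N<v$, is bounded. By (ii), it is jointly continuous at $(t,\omega_0)$ for almost every $t$ under the limit measure. Both assertions follow.

For $N\ge k$, apply dominated convergence to (6.2). The free coefficients lie in a bounded set, and $1/D$ is integrable because $N\ge3$ when $r=2$. It remains to check that the discontinuity set $\bigcup_j\{z_j=0\}$ is null at $\omega_0$. For $N=k$ this is (ii). For $N>k$, the eliminated coefficients are nonconstant affine functions of the free ones. The outer coefficients are nonzero polynomials in $t$, by (2.2) and $f_0^{(r)}>0$. □

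### 6.2. Proof of Lemma 2

Write $q=q_\omega$ and $H=H(\omega)$. Let $\mathbb Q_N$ be the law under which the knots are $N$ ordered independent variables with density $1/(Hq)$ on $(u,v)$ and, given the knots, $z_1,\dots,z_{N-d}$ are independent exponential variables with means $H/\{Nq(\bar t_j)\}$.

Since $\sum_j|\bar t_j-t_j|\le d$, the ratio $\prod_{j\le N-d}q(\bar t_j)/\prod_{j\le N}q(t_j)$ is bounded above and below. By Stirling's formula,

$$g_\sigma(0)^N\,dt\,dz=N^{O(1)}R_N(\omega)\exp\Big\{\frac NH\sum_{j=1}^{N-d}z_jq(\bar t_j)-N\Big\}\,d\mathbb Q_N. \tag{6.4}$$

As $q$ has degree less than $r$, (4.3) shows that on the constraint set of (6.2)

$$\sum_{j=1}^{N-d}z_jq(\bar t_j)=H-\int_u^vq\,s_\partial. \tag{6.5}$$

*Upper bounds.* Let $E$ be a set of bridge configurations with all $z_j\ge0$. Let $E^+$ be obtained by adding arbitrary numbers in $[0,1/N]$ to the $r$ eliminated coefficients. The map from the free coefficients and the added numbers to $(z_1,\dots,z_{N-d})$ is injective and preserves volume. Since $s_\partial\ge0$, the exponential in (6.4) is bounded on $E^+$.

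Moreover, $D^{-2}$ has bounded $\mathbb Q_N$-expectation, since the range of four independent knots is below $x$ with probability $O(x^3)$. Hence (6.2)–(6.4) and the Cauchy–Schwarz inequality give

$$B_N^\omega(E)\le N^CR_N(\omega)\,\mathbb Q_N(E^+)^{1/2}. \tag{6.6}$$

This proves the upper bound in (a).

*Lower bound.* Let $X=\sum_{j=1}^{N-d}z_je_j$. Its conditional mean given the knots is $(H/N)\sum_{j=1}^Ne(t_j)/q(t_j)+O(1/N)$. By (4.3), this has expectation $\mu_\omega+O(1/N)$ and variance $O(1/N)$. Thus, for large $N$, the knots satisfy all the following conditions with $\mathbb Q_N$-probability at least $1/2$:

- $t_1-u$ and $v-t_N$ exceed $N^{-2}$;
- $t_d-u$ and $v-t_{N-d+1}$ are at most $(\log N)/N$;
- the conditional mean of $X$ is within $CN^{-1/2}$ of $\mu_\omega$;
- the conditional covariance of $\sqrt NX$ has eigenvalues in $[c,C]$.

For such knots the outer coefficients are positive by (2.2), and $\int_u^v s_\partial=O(N^{-1}\log N)$. So $\mu(t)$ is within $CN^{-1/2}$ of the conditional mean of $X$.

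Along any sequence of such knots and states with $N\to\infty$, the standardized conditional law of $X$ is log-concave and converges to the standard normal law by Lyapunov's theorem. Log-concave densities that converge in distribution to a continuous density converge uniformly [4, Proposition 2]. The conditional density of $X$ at $\mu(t)$ is therefore at least $c$ for $N\ge N_1$.

On the constraint set, (6.5) shows that the exponential in (6.4) is at least $N^{-C}$. Also $\prod_jg_\sigma(z_j)\ge c\,g_\sigma(0)^N$ for nonnegative coefficients, because $\sum_jz_j^2\le C$. Together with (6.3), this proves the lower bound in (a).

*Parts (b) and (c).* Under $\mathbb Q_N$, at least $J$ knots fall in $A$ with probability at most $\binom NJ(Cl)^J$. So (c) follows from (a) and (6.6).

For (b) we may assume $\epsilon\ge N^{-1/2}$. Let $E=\{\|f-f_\omega\|>\epsilon\}$. On $E^+$, either $(t_d-u)+(v-t_{N-d+1})>c\epsilon$, or

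$$\sup_x\Big|\sum_{j=1}^{N-d}z_j\int_u^xM_j-\int_u^xq^{-2}\Big|>c\epsilon .$$

The first event has probability at most $N^Ce^{-cN\epsilon}$. In the second, the sum lies between $\sum_{t_{j+d}\le x}z_j$ and $\sum_{t_j\le x}z_j$. Both have conditional mean $(H/N)\sum_{t_j\le x}1/q(t_j)+O(1/N)$. Apply Hoeffding's inequality to this mean and Bernstein's inequality to the exponential variables, at $O(1/\epsilon)$ equally spaced values of $x$. By monotonicity in $x$, the second event has probability at most $N^Ce^{-cN\epsilon^2}$. Now use (a) and (6.6). □

### 6.3. Global concentration

We say that an event holds *with high probability* if its posterior probability tends to one in $\mathbb P_0$-probability. The *energy* of $f$ on a set is $\Delta=\sum(f-f_0)^2(x_i)$, summed over the design points of that set. Put $m=\lceil n^{1/(2k+1)}\rceil$.

Let $\Omega_n$ be the event that, for every block $I$ of consecutive design points:

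- the projection of $(\varepsilon_i)_{i\in I}$ on the span of $\mathcal P$ and $f_0$ has squared norm at most $C\log n$;
- $|\sum_I(\varepsilon_i^2-1)|\le C\{(|I|\log n)^{1/2}+\log n\}$.

Chi-square tail bounds and a union bound give $\mathbb P_0(\Omega_n)\to1$.

Consider the $n'$ observations in a union of two intervals, on which $f$ has $J$ knots and energy $\Delta$. With $\chi=\sigma_0^2/\sigma^2$, their likelihood ratio $L$ with respect to $(f_0,\sigma_0)$ satisfies

$$\log L=\frac{n'}2(\log\chi+1-\chi)+\frac{1-\chi}2\sum(\varepsilon_i^2-1)+\frac{\chi}{2\sigma_0^2}\Big\{2\sigma_0\sum\varepsilon_i(f-f_0)(x_i)-\Delta\Big\}. \tag{6.7}$$

On $\Omega_n$, the last sum is at most $C\{(J+1)\Delta\log n\}^{1/2}$ in absolute value. Hence, for $\sigma_0/2\le\sigma\le2\sigma_0$,

$$-C(\Delta+\Gamma)\le\log L\le-c\Delta+C\Gamma,\qquad\Gamma=(J+1)\log n+n'(\sigma-\sigma_0)^2. \tag{6.8}$$

Let $S$ be a spline of order $k$ with knots $j/m$ such that, piecewise,

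$$\sup_{[0,1]}|S^{(i)}-f_0^{(i)}|\le Cm^{i-k},\qquad 0\le i<k. \tag{6.9}$$

Such a spline exists for every $f_0\in C^k[0,1]$ [19, Chapter 6]. By (2.2), its coefficients $z_j$ are positive and bounded for large $n$.

**Lemma 3.** *Assume (A1)–(A3). There are $\nu_n=Cm\log n$ and $\eta_n\to0$ such that, with high probability, $\nu\le\nu_n$, the total energy is at most $Cm\log^2n$, and the event $G_0$ defined by the following conditions holds:*

- *$n(\sigma-\sigma_0)^2\le Cm\log^2n$;*
- *each of $(a-\eta_n,a-1/\log n)$ and $(b+1/\log n,b+\eta_n)$ contains at least $d$ knots;*
- *$(0,a-1/\log n)$ contains at least $cm(\log n)^{-1/2}$ knots.*

*Proof.* Increase $\sigma_0$ and each knot and coefficient of $S$ in (2.1) by at most $n^{-3}$. This changes the function by $O(1/n)$. By (A3), the resulting set has prior mass at least $e^{-Cm\log n}$. Its elements have energy $O(m)$. By (6.8), the integrated likelihood ratio is at least $e^{-Cm\log n}$ on $\Omega_n$.

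For any event $A$, the $\mathbb P_0$-expectation of $\int_AL\,d\Pi$ is $\Pi(A)$. Since $p$ has a geometrically bounded tail, $\nu\le\nu_n$ with high probability when the constant in $\nu_n$ is large. The same lower bound shows that $\log L\ge-Cm\log n$ with high probability. Insert these two facts in (6.7), and use $\chi-1-\log\chi\ge c\min(|\chi-1|,|\chi-1|^2)$. This gives the bounds on $\sigma$ and on the energy.

Now take a fixed closed interval outside $[a,b]$ on which $f_0^{(k)}$ does not vanish, and suppose that it contains $J\le\nu_n$ knots. Divide it into $2J+2$ parts of equal length $l$. At least half of them contain no knot. On each of those $|(f-f_0)^{(k)}|\ge c$, so a divided difference of order $k$ shows that $|f-f_0|\ge cl^k$ throughout some subinterval of length $l/(2k+1)$. By (A1), the energy is at least $cn(J+1)^{-2k}$. Hence $J\ge cm(\log n)^{-1/2}$. By (A2), such intervals exist arbitrarily close to $a$ and to $b$, and a diagonal argument provides $\eta_n$. □

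### 6.4. Approaching the edges of the gap

From now on (A1)–(A4) are in force. Put

$$\kappa=\frac1{4k(2k+1)},\qquad w_i=n^{-i\kappa},\qquad \ell=w_{4k+2}=n^{-1/(2k)},$$

so that $w_{4k}\asymp1/m$. Divide the two sides of the gap into cells of length $\ell$. A cell is *good* if it contains no knot and has energy at most one. Since $n\ell^{2k+1}\to0$, Taylor's formula and the equivalence of norms on $\mathcal P$ show that on a good cell

$$|(f-f_0)^{(i)}|\le C(n\ell)^{-1/2}\ell^{-i},\qquad0\le i<k. \tag{6.10}$$

These bounds tend to zero, because $n\ell^{2k-1}\to\infty$.

Let $w=w_i$ with $1\le i\le4k+1$. A *cut at scale $w$* is a pair of cells, one in $[a-2w,a-w]$ and one in $[b+w,b+2w]$. There are at most $\sqrt n$ cuts. Let $u,v$ be the endpoints of the two cells nearest to the gap. We call $(u,a]$ and $[b,v)$ the *strips*.

Let $G$ be the event that $G_0$ holds, both cells are good, $\nu'\le\nu_n$ and $N\le\nu_n$. Apart from the condition on $N$, this event is determined by $\sigma$ and by $f$ outside $(u,v)$. By (6.10), the state tends to $\omega_0$ uniformly on $G$ and over all cuts.

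Let $\Pi^\circ$ be the posterior given the observations outside $(u,v)$, and let $L$ be the likelihood ratio of the observations in the strips. Lemma 1(a) holds for $\Pi^\circ$ as it does for $\Pi$. Put $\Gamma_w=(mw\log n+1)\log n$.

**Lemma 4.** *On $\Omega_n$, for large $n$, every cut at scale $w$ and every event $A$,*

$$\Pi(A\cap G\mid Y)\le e^{C\Gamma_w}\int_AL\,d\Pi^\circ(\cdot\mid G).$$

*Proof.* Fix a configuration outside $(u,v)$ that is compatible with $G$. We continue it through the strips so that it follows $f_0$.

Let $S_u$ be the piece of $S$ just right of $u$, and put $\xi_j=u+j\ell/(k+1)$ for $1\le j\le k$. Write $P-S_u=\sum_j\beta_j(x-\xi_j)^{k-1}$. On the left strip consider

$$S+(P-S_u)-\sum_{j=1}^k\beta_j(x-\xi_j)_+^{k-1}.$$

This spline starts with the piece $P$ and equals $S$ beyond $\xi_k$. By (6.9) and (6.10), $|\beta_j|\le C(n\ell^{2k-1})^{-1/2}$. Its pieces therefore tend uniformly to $T_a$, and its energy is $O(mw+1)$. Make the symmetric construction on the right strip, starting from $Q$. The two strips then carry $K\le C(mw+1)$ knots.

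Let each of these knots, and each corresponding coefficient $c_j$, vary over an interval of length $n^{-3}$, keeping the knots in the strips. Discard the choices in which two knots, or a knot and one of $u,v$, are closer than $n^{-5}$. Call the remaining configurations *patterns*. After ordering the knots, they have volume at least $n^{-CK}$. They keep the above properties of the pieces and of the energy. By (6.8), $L\ge e^{-C\Gamma_w}$ for every pattern.

A pattern determines a state $\omega'$ for the interval $(a,b)$, and $\omega'\to\omega_0$ uniformly. On the patterns, (4.1) factorizes: $B_{N+K}^\omega$ is the integral of $B_N^{\omega'}$ with respect to the pattern, weighted by the remaining factors of $W$. These consist of $O(K)$ knot differences, each at least $n^{-5}$, and $O(K)$ values $g_\sigma(z_j)$. The latter are at least $c$, since by (2.2) these $z_j$ are positive and bounded. Moreover, $\Lambda_{N+K}\ge n^{-CK}\Lambda_N$ for $N\le\nu_n$, by (A3).

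As $f^{(r)}$ is bounded on the strips, $|\mu_{\omega'}-\mu_\omega|\le Cw$, and hence $|H(\omega')-H(\omega)|\le Cw$. By Lemma 2(a),

$$Z_N(\omega')\ge N^{-C}e^{-CNw}Z_N(\omega)\ge e^{-C\Gamma_w}Z_N(\omega),\qquad N_1\le N\le\nu_n.$$

For $N<N_1$, Lemma 1(b) and (A3) give $\Lambda_NZ_N(\omega)\le n^C\Lambda_{N_1}Z_{N_1}(\omega')$. Summing over $N$, we obtain

$$\mathcal K(\text{patterns})\ge e^{-C\Gamma_w}\,\mathcal K(N\le\nu_n).$$

Integration over the outside configuration yields $\int L\,d\Pi^\circ\ge e^{-C\Gamma_w}\Pi^\circ(G)$. The lemma follows from Bayes' formula. □

The observations in the strips are independent of $\Pi^\circ$, and $L$ has mean one. Let an event $A$ be given for each cut. Markov's inequality and a union bound over the cuts show that, with $\mathbb P_0$-probability tending to one,

$$\Pi\Big(\bigcup_{\text{cuts}}(A\cap G)\,\Big|\,Y\Big)\le e^{C\Gamma_w}\sup\mathcal K(A\mid N\le\nu_n). \tag{6.11}$$

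The supremum is over the cuts and the outside configurations compatible with $G$.

**Lemma 5.** *Let $w_*=w_{4k+1}$. There is a constant $J_*$ such that, with high probability, $G$ holds for some cut at scale $w_*$, and the set $[a-w_*,a]\cup[b,b+w_*]$ contains at most $J_*$ knots and has energy at most $\log^4n$.*

*Proof.* We prove the following by induction on $i=0,\dots,4k+1$. With high probability, the part of $[0,a]\cup[b,1]$ within distance $w_i$ of the gap has number of knots and energy at most $C(mw_i+1)\log^3n$. For $i=0$ this follows from Lemma 3.

Assume the claim for some $i\le4k$, and put $w=w_{i+1}$. On each side, the number of cells at distance between $w$ and $2w$ from the gap is of order $w/\ell\asymp n^\kappa mw_i$. At most $Cmw_i\log^3n$ of them fail to be good. So with high probability $G$ holds for some cut at scale $w$.

Let $A$ be the event that the strips contain at least $J=\lceil C'\Gamma_w\rceil$ knots. Since $\nu_nw\le C\Gamma_w$, Lemma 2(c) gives $\mathcal K(A\mid N\le\nu_n)\le n^Ce^{-J}$ when $C'$ is large. By (6.11), this event can be discarded.

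If the strips contain fewer than $J$ knots and have energy above $C''\Gamma_w\log n$, with $C''$ large, then (6.8) gives $L\le e^{-\Gamma_w\log n}$. By Lemma 4, this event can also be discarded. The induction is complete.

At the last scale, $\Gamma_{w_*}=O(\log n)$ and $\nu_nw_*\le n^{-\kappa/2}$. By Lemma 2(c) and (6.11), the posterior probability that some cut satisfies $G$ and has $J_*$ or more knots in its strips is at most $n^{C-\kappa J_*/4}$, with $\mathbb P_0$-probability tending to one. It suffices to take $J_*$ large. □

### 6.5. Proofs of Theorems 1, 2 and 3

*Step 1: many knots in the gap.* Apply (6.11) at scale $w_*$, where its right side is $n^C$ times a conditional probability.

If $\lambda<\infty$, Lemma 2(a) and comparison with the term $N_1$ of (4.2) give

$$\mathcal K(N>\log^2n\mid N\le\nu_n)\le\sum_{N>\log^2n}C^N/(N!)^2 .$$

For any $\lambda$ and fixed $\epsilon>0$, Lemma 2(b) and the convergence $f_\omega\to f^*$ give

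$$\mathcal K(N>\log^2n,\ \|f-f^*\|>\epsilon\mid N\le\nu_n)\le n^Ce^{-c(\epsilon)\log^2n}.$$

Both bounds are smaller than every power of $1/n$. By Lemma 5, for Theorems 1 and 3 and the first assertion of Theorem 2 we may thus disregard any part of the event that $(a-w_*,b+w_*)$ contains more than $\log^2n$ knots.

*Step 2: a final cut.* Put $\rho_j=w_*n^{-j\kappa/(J_*+1)}$ for $0\le j\le J_*+1$, so that $\rho_j\ge\ell$. For $0\le j\le J_*$, consider the sets

$$[a-\rho_j,a-\rho_{j+1}]\cup[b+\rho_{j+1},b+\rho_j].$$

Let $E_j$ be the event that $G_0$ holds and that $j$ is the least index for which this set contains no knot and has energy at most $\log^4n$. The $E_j$ are disjoint. By Lemma 5 and the pigeonhole principle, their union holds with high probability.

Fix $j$ and take $u=a-\rho_{j+1}$ and $v=b+\rho_{j+1}$. From now on $N,\omega,\mathcal K,\Pi^\circ,L$ and the strips refer to this interval. The event $E_j$ is determined by $\sigma$ and by $f$ outside $(u,v)$. On $E_j$, the argument leading to (6.10) gives

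$$\sup_{[a-\rho_j,a]}\big(|P-T_a|+|T_a-f_0|\big)\le C(n\rho_j)^{-1/2}\log^2n,$$

and similarly on the right. Hence $\omega\to\omega_0$ and $\nu'\to\infty$ uniformly on $E_j$.

Suppose in addition that the strips contain no knot. Their energy is then at most $C(\rho_{j+1}/\rho_j)\log^4n\to0$. Also $n\rho_{j+1}(\sigma-\sigma_0)^2\to0$ on $G_0$. The Kullback–Leibler divergence for the observations in the strips thus tends to zero, and by Pinsker's inequality

$$\mathbb E_0|L-1|\to0\quad\text{uniformly over such }(f,\sigma). \tag{6.12}$$

*Step 3: the strips can be ignored.* Let $\mathcal N=\{N\le\log^2n\}$ if $\lambda>0$, and $\mathcal N=\{N_*\le N\le\log^2n\}$ if $\lambda=0$. We claim that, uniformly on $E_j$,

$$\mathcal K(\text{some knot in the strips}\mid\mathcal N)\to0. \tag{6.13}$$

For the terms with $N\ge N_1$ this is Lemma 2(c) with $J=1$. Each of the finitely many other terms has bridge mass tending to zero, by Lemma 1(b). Its weight $\Lambda_N$ is at most a constant times the normalizing sum. To see this, compare it with the term $N_1$ if $\lambda>0$ and with the term $N_*$ if $\lambda=0$.

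Since always $\mathbb E_0|L-1|\le2$, (6.12) and (6.13) give

$$\mathbb E_0\int|L-1|\,d\Pi^\circ(\cdot\mid E_j\cap\mathcal N)\to0 .$$

So $\Pi(\cdot\mid Y,E_j\cap\mathcal N)$ and $\Pi^\circ(\cdot\mid E_j\cap\mathcal N)$ differ in total variation by a quantity that tends to zero in probability. Under the second measure, the law of $f$ on $[a,b]$ is a mixture of the laws $\mathcal K(\cdot\mid\mathcal N)$. There are finitely many $j$, so it remains to study these laws as $\omega\to\omega_0$, $\nu'\to\infty$ and $n\to\infty$.

*Step 4: the three regimes.* If $0<\lambda<\infty$, then $\Lambda_N\to\lambda^N$, and eventually $\Lambda_N\le(2\lambda)^N$ for all $N$. By Lemma 1(b), Lemma 2(a) and dominated convergence, $\mathcal K(\cdot\mid\mathcal N)$ converges weakly to $\mathcal B_\lambda$. This proves the convergence in Theorem 1.

If $\lambda=\infty$, fix $N_2\ge N_1$. Then $\Lambda_N/\Lambda_{N_2}\to0$ for $N<N_2$, while $Z_{N_2}(\omega)$ stays bounded below. So $\mathcal K(N<N_2\mid\mathcal N)\to0$. By Lemma 2(b),

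$$\limsup\mathcal K(\|f-f^*\|>\epsilon\mid\mathcal N)\le\sup_{N\ge N_2}N^Ce^{-c(\epsilon)N}.$$

Letting $N_2\to\infty$ proves the first assertion of Theorem 2.

If $\lambda=0$, then $\sum_{N>N_*}\Lambda_NZ_N(\omega)=o(\Lambda_{N_*})$ by Lemmas 1(b) and 2(a), while $Z_{N_*}(\omega)$ stays bounded below. This proves Theorem 3.

*Step 5: the rate in Theorem 2.* Assume $\lambda_\nu\ge c\nu$, and return to the cuts at scale $w_*$. On $G$, the bounds (6.10) with $i\le r-1\le k-2$ and the smooth dependence of $q_\omega$ give $\|f_\omega-f^*\|=O(1/m)$.

Let $N'=\lfloor c'\sqrt{\nu'}\rfloor$. On $G$ we have $cm^{1/2}(\log n)^{-1/4}\le N'\le\nu_n$. If $c'$ is small, then for $1\le N\le N'$,

$$\frac{\Lambda_NR_N(\omega)}{\Lambda_{N-1}R_{N-1}(\omega)}=\frac{\lambda_{\nu'+N-1}\,g_\sigma(0)H(\omega)^2}{N^2}\ge2 .$$

By Lemma 2(a), and Lemma 1(b) for $N<N_1$, it follows that $\mathcal K(N\le N'/2\mid N\le\nu_n)\le n^C2^{-N'/2}$.

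For $N'/2<N\le\nu_n$, apply Lemma 2(b) with $\epsilon=\frac12n^{-1/(8k+4)}\log n$. This gives the bound $n^C\exp\{-c(\log n)^{7/4}\}$. Both bounds are smaller than every power of $1/n$, and (6.11) and Lemma 5 conclude the proof of Theorem 2.

*Step 6: the support in Theorem 1.* The set $\mathcal I$ is closed and carries $\mathcal B_\lambda$. Conversely, let $h\in\mathcal I$ and $0<\eta<1$. Extend $h_\eta=(1-\eta)h+\eta f_0$ by $f_0$ outside the gap. Its $r$th derivative, restricted to $[a,b]$, is a measure with moment vector $\mu_{\omega_0}$ that dominates $c\eta$ times Lebesgue measure.

Take $N$ equally spaced knots. For large $N$ the outer coefficients are positive and $O(1/N)$. Divide $[a,b]$ into $N-d$ equal parts, and let $z_j$ be the mass of the $j$th part under this measure. Then $z_j\ge c\eta/N$ and $\sum_jz_je_j=\mu(t)+O(1/N)$. Adding $\zeta'e_j/N$ to each $z_j$, for a suitable vector $\zeta=O(1/N)$, makes the constraint exact and preserves positivity.

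The resulting splines converge uniformly to $h_\eta$ as $N\to\infty$. The density in (6.2) is positive and continuous near each of them. Hence $h_\eta$ belongs to the support of $\mathcal B_\lambda$, and letting $\eta\to0$ shows that $h$ does too. □

### 6.6. Proof of Corollary 1

If $0<\lambda<\infty$, (ii) follows from Theorem 1. For the converse, note that $\mathcal I$ contains $f_0+\psi$ for every smooth $\psi$ supported in $(a,b)$ with sufficiently small derivatives.

Some of these functions differ from $f^*$, so (ii) fails when $\lambda=\infty$, by Theorem 2. Some of them agree with no element of $\mathcal P$ on any of $N_*+1$ given disjoint subintervals. Such a function is at a positive distance from the splines with at most $N_*$ knots, so (ii) fails when $\lambda=0$, by Theorem 3.

Finally, when $\lambda=\infty$, every fixed posterior quantile of $f(x)$ converges in probability to $f^*(x)$. This gives the last assertion. □

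## 7. Discussion

Under (A1)–(A4), the reconstruction of a curve across a gap depends qualitatively on the tail of the prior on the number of knots. A fixed Poisson mean, as chosen in [12], leaves positive posterior mass near every curve compatible with the data and the constraint. Learning that mean through a gamma hyperprior produces a certainty that the data cannot justify. Even in the Poisson case, the limit is determined by the prior and by $(T_a,T_b,\sigma_0)$, so full support should not be read as frequentist coverage.

Several cases are not covered. We have treated one interior gap and one global constraint. We have not treated unimodality, combinations of localized constraints, or the rescaled concave prior of [12]. We have also excluded rough functions, functions that are polynomial next to the gap, and pairs of Taylor polynomials that are not regular. The rate in Theorem 2 is an upper bound, and the fluctuations around $f^*$ remain to be described.
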